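\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, geometry, enumitem, mathptmx}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\Lin}{\mathit{Lin}}
\newcommand{\Per}{\mathit{Per}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\at}[2]{#1[#2]}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{The Simultaneous Common Term Problem Is Decidable Modulo\\
Linear Arithmetic and a Subterm-Convergent Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Common Term} problem, a dual of unification, asks whether two
substitutions agree on some non-ground term modulo an equational theory. It is
undecidable for subterm-convergent theories, already for dwindling string
rewriting systems. We prove that it becomes decidable when linear arithmetic is
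added. This holds for every finite subterm-convergent system, in particular for
uninterpreted functions, combined over a disjoint signature with linear
arithmetic over $\ZZ$, $\QQ$ or $\ZZ/q\ZZ$. It also holds for any finite number
of pairs of substitutions at once. The \emph{Common Equation} problem is
decidable for the same theories. For a loop with finitely many branches, each
given by a substitution, we compute all terms that every branch preserves. They
are the invariants of a finite group acting on a finitely generated algebra of
terms.
\end{abstract}

\section{Introduction}

In unification the terms are given and a substitution is sought. Ak\c{c}am, Hono
and Narendran~\cite{AHN} studied three problems in which the substitutions are
given and a term or an equation is sought. Their aim was to find expressions
whose value a loop does not change. Their motivating examples use linear
arithmetic, but their decidability results, and those of the
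sequel~\cite{ACHNP}, concern string rewriting. The main one is negative: the
common term problem is undecidable for convergent \emph{dwindling} systems, in
which each right-hand side is a proper prefix of its left-hand side.

Dwindling systems are the string case of the \emph{subterm-convergent} systems.
These also cover uninterpreted functions, constructors with selectors, and
encryption with decryption. We settle the three problems for the theories
\[ E \;=\; R \cup \Lin_K , \]
where $R$ is a finite subterm-convergent system, $\Lin_K$ is linear arithmetic
over $K=\ZZ$, $\QQ$ or $\ZZ/q\ZZ$, and the two parts share no symbol. The choice
$K=\ZZ/2\ZZ$ gives exclusive-or.

We pose each problem in a simultaneous form. Below, $Y$ is a finite set of
variables. A term counts as \emph{non-ground} if it is not $E$-equal to a ground
term, since otherwise $x-x$ would always be a solution.

\bigskip\noindent
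{\large\bf Simultaneous Fixed Point Problem (SFP)}
\begin{description}[align=left]
\item[Input:] $E$, $Y$ and substitutions $\theta_1,\ldots,\theta_m$.
\item[Question:] Is there a non-ground $t\in T(Sig(E),Y)$ with
$\theta_i(t)\approx_E t$ for all $i$?
\end{description}
The $\theta_i$ may be read as the branches of a loop body.

\medskip\noindent
\underline{Example 1}: Let $h$ be uninterpreted. The loop body
$\{x\mapsto x+1,\; s\mapsto s+h(x+1000)-h(x)\}$ preserves
\[ s-h(x)-h(x+1)-\cdots-h(x+999). \]
Almost none of these summands occurs in the input. The two branches
$\{x\mapsto y,\,y\mapsto x\}$ and $\{x\mapsto -x-y\}$ have no non-ground linear
fixed point in common over $\ZZ$, but both preserve $h(x)+h(y)+h(-x-y)$.

\bigskip\noindent
{\large\bf Simultaneous Common Term Problem (SCT)}
\begin{description}[align=left]
\item[Input:] $E$, $Y$ and pairs of substitutions
$(\theta_1,\eta_1),\ldots,(\theta_m,\eta_m)$.
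\item[Question:] Is there a non-ground $t\in T(Sig(E),Y)$ with
$\theta_i(t)\approx_E\eta_i(t)$ for all $i$?
\end{description}

\noindent
\underline{Example 2}: Let $\theta=\{x\mapsto 0,\,y\mapsto a\}$ and
$\eta=\{x\mapsto b,\,y\mapsto 0\}$. Neither arithmetic alone nor $h$ alone
yields a common term. Together they do, because both substitutions send
$h(x+y)-h(x)-h(y)$ to $-h(0)$.

\bigskip\noindent
{\large\bf Simultaneous Common Equation Problem (SCE)}
\begin{description}[align=left]
\item[Input:] $E$, $Y$ and substitutions $\theta_1,\ldots,\theta_m$.
\item[Question:] Are there $s,t\in T(Sig(E),Y)$ with $s\not\approx_E t$ and
$\theta_i(s)\approx_E\theta_i(t)$ for all $i$?
\end{description}

The problems FP, CT and CE of~\cite{AHN} are the cases $m=1$, $m=1$ and $m=2$,
with $Y$ the union of the domains. Constants that occur in the substitutions but
not in $Sig(E)$ are treated as variables outside~$Y$.

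We prove that \emph{SFP, SCT and SCE are decidable for all the theories
$R\cup\Lin_K$ above}, with $R$ part of the input
(Theorems~\ref{thm:ct} and~\ref{thm:ce}). For SFP we also compute a finite
description of all solutions (Theorem~\ref{thm:fp}). To our knowledge, no
decision procedure for CT was known even for linear arithmetic with a single
uninterpreted function. We do not give complexity bounds.

The proof rests on a dichotomy. Substitutions that are all non-injective have,
apart from trivial cases, a common term like the one in Example~2. If one member
of a pair is injective, the pair defines a \emph{partial} endomorphism of the
algebra of terms, and we need its fixed points. Most of the work, done in
Section~3, is to compute all finite orbits of finitely many such partial maps.
Sections~4 and~5 then treat SCT and SCE.

\section{Definitions}

We follow~\cite{Term} for term rewriting. Let $\Sigma$ be a finite signature. A
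finite system $R$ over $\Sigma$ is \emph{subterm-convergent} if it is convergent
and, in each rule $l\to r$, the term $r$ is a proper subterm of $l$ or a ground
normal form. Symbols that occur in no rule are \emph{uninterpreted}.

Let $K$ be $\ZZ$, $\QQ$ or $\ZZ/q\ZZ$ with $q\ge2$. The theory $\Lin_K$ is the
theory of $K$-modules. Its symbols are $+$, $-$, $0$ and the scalar
multiplications, and none of them is in $\Sigma$. The number $1$ can be supplied
as an uninterpreted constant. We use freely that linear algebra over $K$ is
effective. We write $KS$ for the set of $K$-linear combinations of a set~$S$.

\subsection{Normal forms}

Fix a finite set $X$ that contains $Y$ and all variables of the given
substitutions. We define atoms and elements by simultaneous induction.
\begin{itemize}
\item[-] An \emph{element} is a formal $K$-linear combination of atoms. An atom
$a$ is identified with the element $1\cdot a$.
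\item[-] An \emph{atom} is a variable of $X$, or an expression
$\at{f}{u_1,\ldots,u_k}$ that is not a redex. Here the \emph{head} $f\in\Sigma$
has arity $k\ge0$, and the \emph{arguments} $u_i$ are elements.
\item[-] The expression $\at{f}{\vec u}$ is a \emph{redex} if it matches a
left-hand side $l$, that is, if it arises from $l$ by writing an element
$\sigma(x)$ in place of each variable~$x$.
\end{itemize}
Let $A$ be the module of elements. Define $f(\vec u)=\at{f}{\vec u}$ if this is
an atom, and $f(\vec u)=r\sigma$ if it is a redex $l\sigma$ for a rule $l\to r$.

Regard the variables and the elements that are not atoms as new constants. Then
$A$ is exactly the set of $R$-normal forms over these constants, and $f(\vec u)$
is obtained by applying $f$ and normalizing. So the operations are well defined
and $A$ satisfies~$E$. Every term is $E$-equal to its value in $A$, read as a
term. Hence $s\approx_E t$ holds if and only if $s$ and $t$ have the same value,
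and substitutions are endomorphisms of~$A$.

An atom \emph{occurs in} $u$ if its coefficient in $u$ is not zero. The
\emph{subatoms} of $u$ are the atoms that occur in $u$, together with the
subatoms of their arguments. \emph{Height} is the nesting depth of symbols
of~$\Sigma$. An element is ground exactly when no variable is a subatom of it. A
set $S$ of atoms is \emph{closed} if it contains $X$, the ground right-hand
sides of $R$, and all subatoms of its members.

Subalgebras and homomorphisms are taken with respect to all of $Sig(E)$. So
every subalgebra contains the ground elements, and every homomorphism into $A$
fixes them. We write $\gen{G}$ for the subalgebra generated by~$G$. A finitely
generated subalgebra is given by generators, and a homomorphism on it by their
images. We can list the elements of such a subalgebra together with their
images. If it is finite, we can tell when the list is complete.

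\subsection{Finitely generated subalgebras}

Lemmas~\ref{lem:local} and~\ref{lem:inj} are close to the decidability of
deduction and static equivalence. That is due to Abadi and Cortier~\cite{AC} for
subterm-convergent theories, and to Cortier and Delaune~\cite{CD} for
combinations with abelian groups or exclusive-or. We use their saturation method
to prove the forms that we need.

\begin{lemma}\label{lem:local}
Let $S$ be finite and closed, and let $B$ be generated by a finite subset
of~$KS$. If an atom outside $S$ occurs in an element of $B$, then its arguments,
and so the atom itself, lie in~$B$. Finitely many generators of the module
$B\cap KS$ can be computed.
\end{lemma}

\begin{proof}
Let $\hat S$ consist of $0$, the atoms of $S$, and their arguments. Call a
$\Sigma$-term \emph{short} if it is no larger than some left-hand side or some
term $f(x_1,\ldots,x_k)$. Let $W$ be the least submodule of $KS$ that contains
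the generators of $B$, and contains every member of $\hat S$ that is the value
of a short term at arguments from $\hat S\cap W$. It is computed in at most
$|\hat S|$ rounds.

Let $B'$ be the least submodule that contains $W$ and every atom outside $S$
with arguments in~$B'$. It is the direct sum of $W$ and the span of these atoms.
So $B'\cap KS=W$, and clearly $B'\subseteq B$. It suffices to show that
$f(\vec u)\in B'$ whenever all $u_i\in B'$, for then $B'=B$. If
$\at{f}{\vec u}$ is an atom, this follows from the definition of $B'$ or of~$W$.

Suppose that $\at{f}{\vec u}=l\sigma$ for a rule $l\to r$. Descend from the root
of $l$, stopping at variables and at subterms whose instance is in~$S$. This
writes $l=C(l_1,\ldots,l_n)$ with $C$ short, which we call the \emph{cut} of the
redex. All positions visited below the root have their instances in $B'$,
because we descend only through atoms of $B'$ outside~$S$. If $r$ stands at such
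a position, we are done.

Otherwise $r$ is ground, or lies inside some $l_j$ with $l_j\sigma\in S$. All
subterms of such an $l_j$ have their instances in~$\hat S$. Obtain $\sigma'$
from $\sigma$ by changing every value outside $\hat S$ to~$0$. Then every
$l_j\sigma'$ lies in $\hat S\cap W$, and
\[ C(l_1\sigma',\ldots,l_n\sigma')=r\sigma'=r\sigma\in\hat S. \]
Hence $r\sigma\in W$.
\end{proof}

Since $S$ can be enlarged at will, membership in $B$ is decidable.

Call $R$ \emph{degenerate} if $f(x_1,\ldots,x_k)$ is reducible for every $f$ of
arity $k\ge1$. Then all atoms are variables or constants, so $A$ has finite rank
and our problems are linear algebra. If $R$ is not degenerate, fix a symbol
$f_0$ of arity $k\ge1$ with $f_0(x_1,\ldots,x_k)$ irreducible. Then
$\at{f_0}{v_1,\ldots,v_k}$ is an atom whenever the $v_i$ are distinct and none
of them is an atom.

\begin{lemma}\label{lem:generic}
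Let $W$ be an infinite submodule of $A$, and let $L_1,\ldots,L_s:W\to A$ be
injective affine maps. For infinitely many $v\in W$, no $L_j(v)$ is an atom. In
particular, if $R$ is not degenerate, every infinite subalgebra contains
infinitely many atoms.
\end{lemma}

\begin{proof}
Distinct atoms are linearly independent. If $K$ is infinite, take $0\ne w\in W$.
The set $L_j(Kw)$ spans a module of rank at most~2, so it contains at most two
atoms. If $K$ is finite, $W$ has finite submodules of arbitrarily large
size~$n$. The image of such a submodule under $L_j$ spans at most $|K|\,n$
elements, so it contains at most $1+\log_2 n$ atoms. For the last claim, apply
$f_0$ to tuples of distinct non-atoms.
\end{proof}

\begin{lemma}\label{lem:inj}
It is decidable whether a substitution is injective on a given finitely
generated subalgebra.
\end{lemma}

The proof is in the Appendix.

\section{Fixed Point Problem}

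For one substitution and convergent string rewriting systems, FP is undecidable
in general, \textbf{NP}-complete for length-reducing systems, and polynomial for
dwindling systems~\cite{AHN,ACHNP}. For affine programs, linear invariants are
found by linear algebra~\cite{Karr}. With uninterpreted functions added, Gulwani
and Tiwari~\cite{GT1} decide whether a \emph{given} equality is an invariant. In
our problem the term is unknown, and no template for it is supplied.

With Section~4 in view, we work with homomorphisms that are defined only on a
subalgebra. We use the theorem of Kannan and Lipton~\cite{KL}: given a rational
square matrix $M$ and rational vectors $u,v$, it is decidable whether $M^iu=v$
for some $i\ge0$.

\subsection{Periodic points of one partial map}

Let $B$ be a finitely generated subalgebra and $\varphi:B\to A$ a homomorphism.
Let $\Per(\varphi)$ be the set of $u$ such that $\varphi^n(u)$ is defined and
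equals $u$ for some $n\ge1$. This is a subalgebra, and $\varphi$ is an
automorphism of it. We shall compute it.

We first extend $\varphi$ to a total \emph{linear} map. Put $\Kb=\QQ$ if
$K=\ZZ$, and $\Kb=K$ otherwise. Let $\overline A\supseteq A$ be the algebra
built with coefficients in~$\Kb$. Choose $S$ for $B$ as in
Lemma~\ref{lem:local}, and extend $\varphi$ from $B\cap KS$ to a linear map
$\Phi:\Kb S\to\overline A$. This can be done effectively, because $\QQ$ is a
field and $\ZZ/q\ZZ$ is self-injective. Extend $\Phi$ linearly to
$\overline A$ by the recursion
\[ \Phi(\at{f}{\vec u})=f(\Phi\vec u)\qquad\text{for atoms outside }S. \]
By Lemma~\ref{lem:local} and induction on height, $\Phi$ agrees with $\varphi$
on~$B$.

An atom $a=\at{f}{\vec u}$ is \emph{regular} if $a\notin S$ and
$\at{f}{\Phi\vec u}$ is an atom. We then write $a^+$ for this atom, which is
$\Phi(a)$. Choose a finite closed $D_0\supseteq S$ with
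$\Phi(S)\subseteq\Kb D_0$, and put
\[ D_{n+1}=D_n\cup\{a^+ \mid a\in D_n\text{ regular}\},\qquad
   T_n=D_{n+1}\setminus D_n,\qquad D=\bigcup_n D_n . \]
The subatoms of the value of a redex are subatoms of its arguments or lie
in~$S$. So induction on height gives, for every $v\in\overline A$:
\begin{equation}\label{eq:origin}
\text{each subatom of $\Phi(v)$ lies in $D_0$ or is $a^+$ for a regular subatom
$a$ of $v$.}
\end{equation}
It follows that each $D_n$ is closed and that $\Phi(D_n)\subseteq\Kb D_{n+1}$.

\begin{lemma}\label{lem:outside}
Suppose that $\at{f}{\vec u}\notin D$ occurs in $v\in\Per(\varphi)$. Then all
$u_i$ lie in $\Per(\varphi)$, and for every $j\ge0$ the expression
$\at{f}{\varphi^j\vec u}$ is an atom that occurs in $\varphi^j(v)$.
\end{lemma}

\begin{proof}
Let $H$ be the set of subatoms outside $D$ of the elements of the orbit of~$v$.
Every element of this orbit is the image of an element of the orbit. So
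by~\eqref{eq:origin}, every member of $H$ is $a^+$ for some regular $a\in H$.
Since $H$ is finite, all its members are regular and $a\mapsto a^+$
permutes~$H$.

Also $\Phi(\Kb D)\subseteq\Kb D$. Therefore $\at{f}{\Phi^j\vec u}$ is a member
of $H$ that occurs in $\varphi^j(v)\in B$, and it equals $\at{f}{\vec u}$ for
some $j\ge1$. By Lemma~\ref{lem:local}, every $\Phi^j(u_i)$ lies in $B$, where
$\Phi=\varphi$.
\end{proof}

It remains to find the periodic points in $\Kb D$. The set $D$ is a union of
finitely many chains $a,a^+,a^{++},\ldots$ A chain may stop, or run into a
chain, after a very long time. We need to recognize when no such event is still
to come. For this we build the structure that would result if none happened
after stage $n$, and test it for consistency.

Let $M_n$ be the free $\Kb$-module with basis
\[ D_n\;\cup\;\{t^{(j)} \mid t\in T_n,\ j\ge0\},\qquad\text{where }t^{(0)}=t. \]
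Define a linear map $z$ on $M_n$ by $za=\Phi(a)$ for $a\in D_n$, and
$zt^{(j)}=t^{(j+1)}$. The members of $D_{n+1}$ keep their heads and arguments.
If $t=\at{f}{\vec u}$, we give $t^{(j)}$ the head $f$ and the arguments
$z^j\vec u$. Matching now makes sense in $M_n$, with basis elements in the role
of atoms. Call $n$ \emph{stable} if
\begin{enumerate}[label=(\roman*)]
\item no two distinct non-variable basis elements have the same head and
arguments, and
\item no basis element matches a left-hand side of~$R$.
\end{enumerate}
For $u\in M_n\setminus\Kb D_n$, let $\deg u$ be the largest $j$ such that some
$t^{(j)}$ occurs in~$u$. For such $u$ we have $zu\notin\Kb D_n$ and
\begin{equation}\label{eq:deg}
\deg(zu)=\deg u+1 .
\end{equation}

\begin{lemma}\label{lem:test}
It is decidable whether $n$ is stable.
\end{lemma}

\begin{proof}
We first show that, for $u,v\in M_n$, the set $\{(i,j)\mid z^iu=z^jv\}$ is
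effectively definable in Presburger arithmetic. The module $V=\Kb D_n$ has
finite length~$c$. Let $V_0$ consist of the vectors whose whole orbit under $z$
stays in~$V$. It is computable, since the chain
$V\supseteq V\cap z^{-1}V\supseteq\cdots$ is constant after $c$ steps.

Put $J(u,v)=\{i\mid z^iu=v\}$. We can decide whether this set is empty. For
$u\notin V_0$, equation~\eqref{eq:deg} bounds~$i$. For $u\in V_0$ we use the
theorem of Kannan and Lipton, or a finite search if $\Kb$ is finite. If $J(u,v)$
has least element $i_0$, it equals $i_0+d\,\mathbb{N}$. Here $d=0$ if $J(zv,v)$
is empty, and $d$ is the least period of $v$ otherwise. So $J(u,v)$ is
computable.

The kernels of $z,z^2,\ldots$ lie in $V$ by~\eqref{eq:deg}, so $z$ is injective
on $z^cM_n$. For $i\ge j\ge c$, the equation $z^iu=z^jv$ thus says that
$i-j\in J(z^cu,z^cv)$. For each $j<c$ it says that $i\in J(u,z^jv)$. The other
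cases are symmetric. This proves definability.

Every basis element has the form $z^ja$ with $a\in D_{n+1}$, where $j=0$ unless
$a\in T_n$. Its arguments are the images under $z^j$ of those of~$a$. A
violation of~(i) consists of two basis elements. A violation of~(ii) consists of
one basis element for each non-variable position of a left-hand side. There are
finitely many choices of the atoms $a$ with the right heads. For each choice,
the remaining conditions say that certain arguments are equal to each other or
to chosen basis elements. These are equations $z^iu=z^jv$, with side conditions
of the form $j=0$ or $i\ne j$. So the existence of a violation is a Presburger
sentence.
\end{proof}

\begin{lemma}\label{lem:stable}
Some $n$ is stable. If $n$ is stable, then every $\Phi$-periodic element of
$\Kb D$ lies in $\Kb D_n$.
\end{lemma}

\begin{proof}
Let $\pi:M_n\to\Kb D$ be the linear map that fixes $D_n$ and sends $t^{(j)}$ to
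$\Phi^j(t)$. It satisfies $\pi z=\Phi\pi$. It is onto, because each atom of $D$
is an iterate of an atom of~$D_0$.

Every member of $T_{n+1}$ is $t^+$ for some $t\in T_n$. So $|T_n|$ never
increases, and it is constant from some $n$ on. For this $n$ and all $j$, the
map $t\mapsto t^+$ is a bijection from $T_{n+j}$ to $T_{n+j+1}$. Then $\pi$ maps
the basis bijectively onto $D$ and respects heads and arguments. Conditions~(i)
and~(ii) hold for atoms, so $n$ is stable.

Now let $n$ be any stable stage. List the basis as follows: first $D_{n+1}$,
then the $t^{(j)}$ with $j\ge1$, ordered by $j$ and then by the height of~$t$.
The arguments of such a $t^{(j)}$ involve only earlier basis elements. We claim
that $\pi$ sends distinct basis elements to distinct atoms and respects heads
and arguments. This is clear on~$D_{n+1}$.

Assume the claim for everything before $t^{(j)}$, where $t=\at{f}{\vec u}$ and
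$j\ge1$. Then $\pi(t^{(j-1)})$ is an atom outside $D_n\supseteq S$, so
\[ \pi(t^{(j)})=\Phi(\pi(t^{(j-1)}))=f(\pi z^j\vec u). \]
On the span of the earlier basis elements, $\pi$ is injective and sends only
basis elements to atoms. So if $\at{f}{\pi z^j\vec u}$ were a redex, $t^{(j)}$
would violate~(ii). Hence it is an atom, and by~(i) it differs from the earlier
images. This proves the claim.

Thus $\pi$ is an isomorphism. By~\eqref{eq:deg}, no vector outside $\Kb D_n$ is
periodic.
\end{proof}

\begin{lemma}\label{lem:per}
The subalgebra $\Per(\varphi)$ is finitely generated, and $\varphi$ has finite
order on it. One can compute generators, and a finite closed set $\Omega$ of
atoms of $A$, such that the conclusion of Lemma~\ref{lem:outside} holds for
every atom outside $\Omega$ that occurs in some $v\in\Per(\varphi)$.
\end{lemma}

\begin{proof}
Find a stable $n$ by Lemmas~\ref{lem:test} and~\ref{lem:stable}, and put
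$\Omega=D_n\cap A$. Let $v\in\Per(\varphi)$, and let $v_D$ be its part in
$\Kb D$. By Lemma~\ref{lem:outside}, the atoms of $v-v_D$ lie in
$\Per(\varphi)$, and hence so does~$v_D$. By Lemma~\ref{lem:stable}, the orbit
of $v_D$ lies in $B\cap K\Omega$. So an atom of $v$ outside $\Omega$ is outside
$D$, as required.

The $\Phi$-periodic elements of $\Kb D$ form an invariant submodule of
$\Kb D_n$, and we can compute a common multiple $N$ of their periods. For finite
$\Kb$, take $N=|\Kb D_n|!$. Over $\QQ$, take the least common multiple of the
orders of the roots of unity of degree at most~$|D_n|$.

Using Lemma~\ref{lem:local}, solve the linear system
\[ \varphi(w_0)=w_1,\quad \ldots,\quad \varphi(w_{N-1})=w_0,
   \qquad w_j\in B\cap K\Omega. \]
The components $w_0$ form a finitely generated submodule of $\Per(\varphi)$ that
contains every~$v_D$. By Lemma~\ref{lem:outside} and induction on height, it
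generates $\Per(\varphi)$ as an algebra. Finally, $\varphi^N$ fixes these
generators.
\end{proof}

\subsection{Finite orbits of several partial maps}

We begin with a fact about matrices. Let $p$ be an odd prime, and let
$\ZZ_{(p)}$ be the ring of rationals with denominator prime to~$p$. Minkowski's
lemma~\cite{Min}, in its usual local form, says that a matrix of finite order
over $\ZZ_{(p)}$ that is congruent to the identity modulo $p$ is the identity.

\begin{lemma}\label{lem:matrix}
Let $G\subseteq GL_d(\QQ)$ be finite and closed under inverses, and let
$\Lambda$ be the group that it generates.
\begin{enumerate}[label=(\alph*)]
\item The vectors with a finite $\Lambda$-orbit form a computable subspace, on
which $\Lambda$ acts as a finite group.
\item Given a finite $F\subseteq\QQ^d$, one can compute a bound on the size of
every finite set $C$ that lies in one $\Lambda$-orbit and satisfies
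$gC\subseteq C\cup F$ for all $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an odd prime $p$ that divides no denominator in~$G$. Let $\Lambda'$ be
the kernel of reduction modulo $p$ on~$\Lambda$. Its index and its Schreier
generators can be computed. Let $\gamma\in\Lambda'$, and let $V$ be the space of
$\gamma$-periodic vectors. On the lattice $V\cap\ZZ_{(p)}^d$, the map $\gamma$
has finite order and is the identity modulo~$p$. So every $\gamma$-periodic
vector is fixed by~$\gamma$. Hence a vector has a finite $\Lambda$-orbit exactly
when $\Lambda'$ fixes it. This proves~(a).

For~(b), if the orbit containing $C$ is finite, then $|C|$ is at most the index.
Otherwise each $v\in C$ is moved by some generator $\gamma$ of $\Lambda'$, and
the vectors $\gamma^iv$, $i\in\ZZ$, are distinct. Let $\ell$ bound the lengths
of these generators as words over~$G$. Let $F'$ be the set of vectors reachable
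from $F$ by at most $\ell$ matrices of~$G$.

If $w\in C\setminus F'$, then $\gamma^{\pm1}w\in C$, as one sees by applying the
word letter by letter. Since $C$ is finite, the sequence $\gamma^iv$ meets $F'$
both for some $i\le0$ and for some $i\ge0$. So $v$ lies on a segment
$w,\gamma w,\ldots,\gamma^nw=w'$ with $w,w'\in F'$ and $\gamma w\ne w$. For
given $\gamma,w,w'$ there is at most one such $n$, and the theorem of Kannan and
Lipton lets us find it. Thus $C$ lies in a computable finite set.
\end{proof}

Now let $P_1,\ldots,P_m$ be finitely generated subalgebras, and let $\gamma_i$
be an automorphism of $P_i$ of finite order. Put $P=\bigcap_iP_i$. Let $\Fin$ be
the union of all finite subsets of $P$ that every $\gamma_i$ maps into
themselves. It is a subalgebra, and every $\gamma_i$ is an automorphism of it.

Let $\Delta$ be the finite set of all powers of the $\gamma_i$, each with its
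domain~$P_i$. It is closed under inverses. Apply Lemma~\ref{lem:per} to each
$\gamma_i$, and let $\Omega$ be the union of the resulting sets. Since
$\Per(\gamma_i)=P_i$, we obtain:
\begin{quote}
$(*)$\quad If $a=\at{f}{\vec u}\notin\Omega$ occurs in $v\in P$, then $a$ and
all $u_i$ lie in~$P$. For every $\delta\in\Delta$, the element
$\delta(a)=\at{f}{\delta\vec u}$ is an atom that occurs in $\delta(v)$.
\end{quote}
Form a graph whose vertices are the atoms in $P\setminus\Omega$, joining $a$ to
$\delta(a)$ whenever both are vertices. A \emph{block} is a finite connected
component $Z$ such that $\delta(Z)\subseteq Z\cup\Omega$ for all
$\delta\in\Delta$. It is \emph{attached} if some $\delta(Z)$ meets $\Omega$, and
\emph{detached} otherwise. From~$(*)$ we get:
\begin{quote}
$(**)$\quad If $O\subseteq P$ is finite and $\delta(O)\subseteq O\cup K\Omega$
for all $\delta\in\Delta$, then the atoms outside $\Omega$ that occur in
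elements of $O$ form a union of blocks.
\end{quote}
Indeed, let such an atom $a$ occur in $v\in O$. If $\delta(a)\notin\Omega$, then
$\delta(v)\notin K\Omega$, so $\delta(a)$ occurs in $\delta(v)\in O$.

\begin{lemma}\label{lem:blocks}
There are finitely many attached blocks, and they can be computed.
\end{lemma}

\begin{proof}
Each attached block contains a \emph{seed}, that is, a vertex of the form
$\delta(b)$ with $b\in\Omega$. There are finitely many seeds, and we can list
them. The difficulty is to recognize the seeds whose component is infinite.

Let $Z$ be an attached block, and let $O$ be the set of arguments of its atoms.
By~$(*)$ and the closedness of $\Omega$, the set $O$ satisfies the hypothesis
of~$(**)$. So its atoms outside $\Omega$ form a union of blocks~$Z'$. Every atom
of such a $Z'$ occurs in an argument of an atom of~$Z$. Hence the maximal height
in $Z'$ is smaller than that in~$Z$.

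Moreover, each $Z'$ is attached. Suppose not, and let $a\in Z$ have an argument
in which an atom of $Z'$ occurs. By~$(*)$, every $\delta(a)$ has the same
property, so $\delta(a)\notin\Omega$. By connectedness this holds for all
$a\in Z$, and $Z$ would be detached.

Put $\Omega_0=\Omega$. Obtain $\Omega_{n+1}$ from $\Omega_n$ by adding all
attached blocks whose arguments lie in $K\Omega_n$. Eventually
$\Omega_{n+1}=\Omega_n$. By the last two paragraphs and induction on maximal
height, $\Omega_n$ then contains every attached block.

To compute $\Omega_{n+1}$, it suffices to bound the size of the blocks with
arguments in $K\Omega_n$, for we can then explore the graph from each seed up to
this bound. For finite $K$ the bound is immediate. Otherwise, each $\delta$ is
an injective linear map on the computable module
\[ \{v\in K\Omega_n \mid \delta(v)\text{ is defined and lies in }K\Omega_n\}. \]
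Extend it to an invertible linear map $g_\delta$ of $\QQ\Omega_n$, and let
$g_\delta$ act on tuples componentwise.

All atoms of a block have the same head~$f$. Let $C$ be the set of their
argument tuples, and let $F$ be the set of argument tuples of the atoms of
$\Omega$ with head~$f$. On $C$, the maps $g_\delta^{\pm1}$ agree with
$\delta^{\pm1}$, so they send $C$ into $C\cup F$. By connectedness, $C$ lies in
one orbit. Lemma~\ref{lem:matrix}(b) gives the bound.
\end{proof}

\begin{lemma}\label{lem:fin}
The subalgebra $\Fin$ is finitely generated, and generators can be computed. The
restrictions of the $\gamma_i$ to $\Fin$ generate a finite group.
\end{lemma}

\begin{proof}
Let $\Omega^*$ be the union of $\Omega$ and the attached blocks. By~$(**)$, an
atom that occurs in an element of $\Fin$ lies in $\Omega^*$ or in a detached
block. The arguments of a detached block form a finite invariant subset of $P$,
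so they lie in~$\Fin$. By induction on height, $\Fin$ is generated by the module
$U=\Fin\cap K\Omega^*$.

The orbit of any $u\in U$ stays in $K\Omega^*$. For if an atom of a detached
block occurred in $\delta(u)$, then by~$(*)$ one would occur in
$\delta^{-1}\delta(u)=u$. For finite $K$ we can therefore compute $U$ by a
finite search.

For infinite $K$, define the maps $g_\delta$ on $\QQ\Omega^*$ as in the previous
proof, and let $\Lambda$ be the group that they generate. Let $U_0$ consist of
the $u\in P\cap K\Omega^*$ that have a finite $\Lambda$-orbit and satisfy
$\delta(u)\in K\Omega^*$ for all~$\delta$. Each $\delta$ agrees with $g_\delta$
both on $U$ and on~$U_0$. It follows that $U$ is the largest $\Lambda$-invariant
subset of $U_0$, so $U=\bigcap_{g\in\Lambda}gU_0$. By
Lemma~\ref{lem:matrix}(a), this is a finite intersection of computable modules.

Finally, the orbits of the generators of $\Fin$ form a finite set, on which the
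group acts faithfully.
\end{proof}

For a group $\Gamma$ of automorphisms of $Q$, let $Q^\Gamma$ be the set of
elements that $\Gamma$ fixes. We can now describe all solutions of SFP.

\begin{theorem}\label{thm:fp}
Let $E=R\cup\Lin_K$ be as in Section~2. Given $Y$ and
$\theta_1,\ldots,\theta_m$, one can compute a finitely generated subalgebra
$Q\subseteq\gen{Y}$ on which the $\theta_i$ generate a finite group $\Gamma$ of
automorphisms, such that
\[ \{t\in\gen{Y} \mid \theta_i(t)=t\text{ for all }i\}=Q^\Gamma . \]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:per} to the restriction of each $\theta_i$ to $\gen{Y}$.
This gives subalgebras $P_i$ with automorphisms $\gamma_i$ of finite order. Take
$Q=\Fin$ and use Lemma~\ref{lem:fin}. A common fixed point is an orbit of size
one, so it lies in~$Q$.
\end{proof}

For $K=\QQ$, the common fixed points are thus exactly the sums
$\sum_{\gamma\in\Gamma}\gamma(s)$, where $s$ is any term in the generators
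of~$Q$. Whether one of them is non-ground is decided, for every $K$, in the next
section.

\section{Common Term Problem}

For convergent string rewriting systems, CT is decidable in the monadic
case~\cite{OND}. It is undecidable in the length-reducing case~\cite{OND} and in
the dwindling case~\cite{AHN}. Subtraction changes this, because it lets us
merge elements of different kernels.

The identity of Example~2 plays the part of a commutator. In free groups,
commutators show that two non-injective homomorphisms agree on a non-trivial
element (see~\cite{CL}). Gulwani and Tiwari~\cite{GT1} use similar identities to
express a disjunction by one equation. We need a version that also respects a
finite group.

\begin{lemma}\label{lem:kernel}
Suppose that $R$ is not degenerate. Let $Q$ be an infinite subalgebra, $\Gamma$
a finite group of automorphisms of $Q$, and $\psi_1,\ldots,\psi_n:Q\to A$
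non-injective homomorphisms, where $n\ge1$. Then some non-ground $t\in Q^\Gamma$
satisfies $\psi_i(t)=0$ for all~$i$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}, infinitely many $v\in Q$ have no atom in their
$\Gamma$-orbit. If $\vec v$ is a tuple of distinct such elements, the orbit of
$f_0(\vec v)$ consists of atoms. There are infinitely many such orbits, and the
sum of each lies in~$Q^\Gamma$. So $Q^\Gamma$ is infinite.

Let $U\subseteq Q$ be finite. By Lemma~\ref{lem:generic} again, we can choose
$v_1\in Q^\Gamma$ such that $U+v_1$ contains no atom. We can then choose
distinct non-atoms $v_2,\ldots,v_k\in Q^\Gamma$ outside $U+v_1$. The map
\[ h(x)=f_0(x+v_1,v_2,\ldots,v_k) \]
sends distinct members of $U$ to distinct atoms and commutes with~$\Gamma$.
Also, $\psi(x)=\psi(x')$ implies $\psi(h(x))=\psi(h(x'))$ for every homomorphism
$\psi$ on~$Q$.

Let $u$ and $v$ be distinct non-zero elements of~$Q$. Choose $h$ for
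$U=\{0,u,v,u+v\}$, and form
\[ h(u+v)-h(u)-h(v)+h(0). \]
This element is not zero, since $h(u)$ has coefficient $-1$. It is killed by
every homomorphism that kills $u$ or kills~$v$. Each of the finitely many maps
$\psi_i\gamma$, $\gamma\in\Gamma$, has a non-zero kernel. Repeating the
construction, we obtain one $c\ne0$ that they all kill.

Let $O$ be the $\Gamma$-orbit of~$c$. Choose $h$ for $U=O\cup\{0\}$, and put
\[ t=\sum_{w\in O}\bigl(h(w)-h(0)\bigr). \]
Then $t\in Q^\Gamma$, every $\psi_i$ kills $t$, and $t\ne0$ because $h(c)$ has
coefficient~1. Homomorphisms fix ground elements, so $t$ is not ground.
\end{proof}

This gives our main result.

\begin{theorem}\label{thm:ct}
SCT, and hence CT, SFP and FP, are decidable for $E=R\cup\Lin_K$, where $R$ is
any finite subterm-convergent system whose signature is disjoint from that of
$\Lin_K$, and $K$ is $\ZZ$, $\QQ$ or $\ZZ/q\ZZ$. The system $R$ may be part of
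the input.
\end{theorem}

\begin{proof}
Call $t\in\gen{Y}$ a \emph{solution} if $\theta_i(t)=\eta_i(t)$ for all~$i$. If
$R$ is degenerate, compute generators of the module of solutions and check
whether one of them is non-ground. So assume that $R$ is not degenerate.

We maintain a set $I\subseteq\{1,\ldots,m\}$, a finitely generated subalgebra
$Q\subseteq\gen{Y}$, and automorphisms $\gamma_i$ of $Q$ for $i\in I$, such that:
\begin{enumerate}[label=(\alph*)]
\item every solution lies in $Q$;
\item for $t\in Q$ and $i\in I$, we have $\theta_i(t)=\eta_i(t)$ if and only if
$\gamma_i(t)=t$;
\item the $\gamma_i$ generate a finite group $\Gamma$.
\end{enumerate}
Initially $I=\emptyset$ and $Q=\gen{Y}$.

Using Lemma~\ref{lem:inj}, look for $j\notin I$ such that $\theta_j$ or $\eta_j$
is injective on~$Q$. Suppose that there is one, and by symmetry that $\theta_j$
is injective. Let $\rho:\theta_j(Q)\to Q$ be its inverse. Apply
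Lemma~\ref{lem:per} to $\varphi=\eta_j\rho$, and put
\[ P_j=\rho(\Per(\varphi)),\qquad \gamma_j=\rho\,\varphi\,\theta_j . \]
Then $P_j$ is a finitely generated subalgebra of $Q$, and $\gamma_j$ is an
automorphism of $P_j$ of finite order. On $P_j$ we have
$\theta_j\gamma_j=\eta_j$, which gives the equivalence in~(b) for $j$ and
$t\in P_j$. Every solution $t$ lies in $P_j$, because $\varphi$ fixes
$\theta_j(t)$.

Apply Lemma~\ref{lem:fin} to $\gamma_j$ on $P_j$ together with the $\gamma_i$ on
$Q$, for $i\in I$. Every solution is fixed by all these maps, so it lies
in~$\Fin$. Replace $Q$ by $\Fin$ and add $j$ to~$I$. Conditions (a)--(c) still
hold.

After at most $m$ rounds, $\theta_j$ and $\eta_j$ are non-injective on $Q$ for
every $j\notin I$. If all generators of $Q$ are ground, the answer is ``no''
by~(a).

Otherwise let $u\in Q$ be non-ground, and let $\varepsilon$ be the substitution
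that sends all variables to~$0$. It kills $u-\varepsilon(u)\ne0$, so it is
non-injective on~$Q$. If $Q$ is infinite, apply Lemma~\ref{lem:kernel} to
$\varepsilon$ and all $\theta_j,\eta_j$ with $j\notin I$. The resulting
non-ground $t\in Q^\Gamma$ satisfies the constraints in $I$ by~(b). It satisfies
the others because both sides are~$0$.

So we list the elements of $Q$ until we find a non-ground solution or exhaust a
finite~$Q$. This search terminates and gives the answer.
\end{proof}

Suppose that every pair has a member that is injective on $\gen{Y}$, and that
$R$ is not degenerate. Then the algorithm ends with $I=\{1,\ldots,m\}$, and
$Q^\Gamma$ is the set of \emph{all} solutions. In general we obtain only one
solution, and its common value may be~$0$. We make no claim about variants of CT
that restrict this value.

Theorem~\ref{thm:ct} does not conflict with the undecidability theorem
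of~\cite{AHN}, because the unknown term may now use arithmetic. In the instances
built there, both substitutions are non-injective. By Lemma~\ref{lem:kernel},
all of those instances acquire a solution.

\section{Common Equation Problem}

For convergent string rewriting systems, CE is polynomial in the monadic case
and undecidable in the dwindling case~\cite{AHN,ACHNP}. In program analysis, the
equations shared by two states form their \emph{join}. The join of Gulwani and
Tiwari~\cite{GT2} for linear arithmetic with uninterpreted functions restricts
the mixed terms that may appear. Without such a restriction, the existence of a
shared equation has a simple criterion.

\begin{theorem}\label{thm:ce}
SCE, and hence CE, is decidable for the theories of Theorem~\ref{thm:ct}. If $R$
is not degenerate and $\gen{Y}$ is infinite, then $\theta_1,\ldots,\theta_m$
satisfy a common non-trivial equation if and only if each of them satisfies some
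non-trivial equation over~$Y$.
\end{theorem}

\begin{proof}
A non-trivial equation $s\approx t$ is satisfied by $\theta_i$ exactly when
$s-t$ is a non-zero element of its kernel. So the criterion follows from
Lemma~\ref{lem:kernel} with $Q=\gen{Y}$ and $\Gamma$ trivial.

For decidability, the degenerate case is linear algebra. Otherwise use
Lemma~\ref{lem:inj}, and answer ``no'' if some $\theta_i$ is injective on
$\gen{Y}$. If none is, list $\gen{Y}$ until a non-zero element of all the
kernels appears or a finite $\gen{Y}$ is exhausted.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:inj}]
Let $\theta$ be the substitution and $Q$ the subalgebra. The degenerate case is
linear algebra, so assume that $R$ is not degenerate. We build a candidate
inverse and test it.

\medskip\noindent
\emph{The candidate.} Put $B=\theta(Q)$, and take $S$, $\hat S$ and
$W=B\cap KS$ as in Lemma~\ref{lem:local}. Choose preimages in $Q$ of the
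generators of~$W$. If they violate a linear relation that holds among these
generators, then $\theta$ is not injective. Otherwise they define a linear map
$\Psi:W\to Q$ with $\theta\Psi=\mathrm{id}$.

Adjoin a set $V$ of new variables, at least as many as occur in any rule, and
let $\theta$ fix them. Put $Q^+=\gen{Q\cup V}$ and $B^+=\gen{B\cup V}$. Sending
$V$ to $0$ shows that $B^+\cap K(S\cup V)=W\oplus KV$. By Lemma~\ref{lem:local},
we can extend $\Psi$ to a linear map $B^+\to Q^+$ by
\[ \Psi(y)=y\quad(y\in V),\qquad
   \Psi(\at{f}{\vec u})=f(\Psi\vec u)\quad(\at{f}{\vec u}\notin S). \]
Then $\theta\Psi=\mathrm{id}$ on $B^+$, and $\Psi(B)\subseteq Q$. Test the
following finitely many equations:
\begin{enumerate}[label=(T\arabic*)]
\item $\Psi\theta(g)=g$ for the generators $g$ of $Q$;
\item $\Psi(C(\vec e))=C(\Psi\vec e)$ for short terms $C$ and tuples $\vec e$
from $(\hat S\cap W)\cup V$.
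\end{enumerate}

\noindent
\emph{If all tests succeed, $\theta$ is injective on $Q$.} By~(T1), it suffices
to show that $\Psi(f(\vec u))=f(\Psi\vec u)$ whenever all $u_i\in B$. If
$\at{f}{\vec u}$ is an atom, this holds by definition or by~(T2).

Let $\at{f}{\vec u}=l\sigma$ for a rule $l\to r$. Take the cut
$l=C(l_1,\ldots,l_n)$, and put $w_j=l_j\sigma\in B$. By the definition of
$\Psi$, every proper subterm $C'$ of $C$ satisfies
$\Psi(C'(\vec w))=C'(\Psi\vec w)$. In particular, $f(\Psi\vec u)=C(\Psi\vec w)$.

A variable $x$ of $l$ with $\sigma(x)\notin\hat S$ occurs only as one or more of
the~$l_j$. Obtain $\sigma'$ from $\sigma$ by sending each such $x$ to its own
variable $y_x\in V$. Let $\tau$ be the substitution
$y_x\mapsto\Psi(\sigma(x))$. The elements $e_j=l_j\sigma'$ lie in
$(\hat S\cap W)\cup V$, and $\tau\Psi(e_j)=\Psi(w_j)$. By~(T2),
\[ f(\Psi\vec u)=\tau(C(\Psi\vec e))=\tau\Psi(C(\vec e))=\tau\Psi(r\sigma'). \]
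If $r$ is ground or lies inside a non-variable $l_j$, then $r\sigma'=r\sigma$,
and $\tau$ fixes $\Psi(r\sigma)\in Q$. Otherwise $r=C'(l_1,\ldots,l_n)$ for a
proper subterm $C'$ of $C$, and (T2) gives
\[ \tau\Psi(r\sigma')=\tau(C'(\Psi\vec e))=C'(\Psi\vec w)=\Psi(r\sigma). \]
In both cases $f(\Psi\vec u)=\Psi(r\sigma)=\Psi(f(\vec u))$.

\medskip\noindent
\emph{If a test fails and $Q$ is infinite, $\theta$ is not injective on $Q$.}
The difference of the two sides is a non-zero $w\in Q^+$ with $\theta(w)=0$. We
remove the variables $y\in V$ from $w$ one at a time. By
Lemma~\ref{lem:generic}, $Q$ contains distinct atoms $a,b$ that are not subatoms
of~$w$. Let $\tau=\{y\mapsto a+b\}$ and $\tau'=\{y\mapsto\theta(a+b)\}$. Since
$\theta\tau=\tau'\theta$, we have $\theta(\tau w)=0$.

We claim that $\tau$ sends the subatoms of $w$ other than $y$ to distinct atoms
other than $a$ and $b$, respecting heads and arguments. Use induction on height.
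On the span of $y$ and the lower subatoms, $\tau$ is injective, and only atoms
other than $y$ have an atom as their image. So $\tau$ creates no redex and
identifies no two atoms at the next height. A subatom that does not contain $y$
is unchanged. The image of one that does contain $y$ has both $a$ and $b$ as
proper subatoms. This proves the claim, and so $\tau w\ne0$. When all of $V$ has
been removed, we have a non-zero element of $Q$ that $\theta$ kills.

\medskip
Thus, if a test fails, we list $Q$ until we find a non-zero element of the
kernel or exhaust a finite~$Q$.
\end{proof}

\end{document}
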